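# First-Order Meta-Learning without Hessians: A Sharp Precision Threshold and the Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order meta-learning algorithms never evaluate a Hessian, yet their convergence proofs assume that Hessians exist and are Lipschitz. We determine what is possible without this assumption for the bi-level (proximal) MAML objective with $M$ tasks in dimension $d$. The training losses need only be weakly convex and may be nondifferentiable.

We show that a two-solve finite-difference method finds a Goldstein $(\rho,\varepsilon)$-stationary point once its perturbations are centered at a suitable random shift. It needs inner precision of order $\rho\varepsilon/\sqrt{\min(M,d)}$. This threshold is sharp: if the inner error exceeds $\rho\varepsilon/\sqrt M$ by a constant factor, every algorithm needs $e^{\Omega(d/M)}$ inner solves.

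With stochastic gradients and $\rho=\varepsilon$, the dimension-free complexity is $\widetilde\Theta(M\varepsilon^{-6})$, so sampling tasks cannot remove the factor $M$. The positive results depend on the structure of MAML. If one coordinate of the initialization is frozen, even a single task with a smooth meta-objective requires $\Omega(d/\log d)$ stochastic gradients.

## 1 Introduction

A learner that has solved many related tasks should need little data for the next one. MAML [13] stores this experience in an initialization. Its bi-level version, B-MAML [5, 23], stores it in the center of a regularizer. Training either model requires the sensitivity of the adapted parameters to the meta-parameter, which is usually obtained in one of three ways.

- **Differentiation.** One backpropagates through the inner solver or solves a linear system in the inner Hessian [13, 23].
- **Random search.** One perturbs the meta-parameter isotropically [26], at a cost that grows with the dimension.
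- **Informed perturbation.** One adds a small multiple of the test loss to the inner problem and compares two solutions [5, 25, 29].

Chayti and Jaggi [5] analyze the third approach under the name FO-B-MAML. Their central question is how accurately the inner problem must be solved. They obtain $\varepsilon$-stationarity from inner precision $\varepsilon^2$ under Lipschitz Hessians, and from precision $\varepsilon^{3/2}$ with one more derivative.

These assumptions exclude hinge losses, sparsity penalties and constraints. They even exclude the Huber loss, whose gradient is Lipschitz. They also underlie the standard theory of fully first-order stochastic bilevel optimization. We ask whether a first-order method can work under first-order assumptions, and at what cost.

**Contributions:**

1. **An exact finite-difference identity.** Averaging a locally linearized meta-objective over $M$ directions makes it differentiable in all $d$ directions. A shifted symmetric difference estimates its gradient with no discretization bias (Proposition 1).
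2. **Convergence without smooth training losses.** We give dimension-free bounds on inner solves and on stochastic gradients (Theorems 1 and 2).
3. **A sharp precision threshold.** The required inner precision scales as $1/\sqrt{\min(M,d)}$ for every algorithm (Theorem 3).
4. **Optimal gradient complexity.** Our bound $\widetilde O(M\varepsilon^{-6})$ is optimal up to logarithms among all randomized algorithms (Theorem 4).
5. **A separation from general bilevel optimization.** For general stochastic bilevel problems, the Lipschitz-Hessian assumption cannot simply be dropped (Theorem 5).

## 2 Related Work

**Perturbation-based meta-gradients.** Domke [12] used the symmetry of a solution map's Jacobian to replace implicit differentiation by a finite difference. Equilibrium propagation [25], contrastive meta-learning [29] and FO-B-MAML [5] rest on closely related identities. Mishchenko et al. [21] show that the B-MAML objective can be nonconvex and can lack a Lipschitz gradient even for smooth convex tasks.

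**First-order bilevel optimization.** Kwon et al. [18] gave a fully first-order stochastic method, and Chen et al. [6] obtained the rate $\widetilde O(\varepsilon^{-6})$. Recent work proves that this exponent is optimal [15, 27] and treats higher smoothness [22]. These results concern lower-level problems with Lipschitz Hessians.

**Nonsmooth lower levels.** Bolte et al. [3] develop a calculus for nonsmooth implicit differentiation. Zeroth-order methods find Goldstein stationary points at a cost polynomial in $d$ [7]. The closest positive result is that of Kornowski et al. [17], for smooth lower-level objectives with linear constraints and exact gradients. They obtain $\widetilde O(d\rho^{-1}\varepsilon^{-3})$ calls, or a dimension-free bound given access to dual solutions. We allow arbitrary weakly convex training losses and noisy subgradients.

**Techniques borrowed.** Our outer loop is the online-to-nonconvex conversion of Cutkosky et al. [11]. Our stochastic inner solver uses the multilevel bias reduction of Asi et al. [2]. The lower bounds use randomly rotated chains [4], rare revelation by the oracle [1], and the idea of hiding a chain in a narrow window of an auxiliary coordinate [19]. Thresholds for adversarial errors were studied in zeroth-order convex optimization by Risteski and Li [24]. The new ingredients are the smoothing over task directions and a construction in which $M$ windows cannot be escaped simultaneously.

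## 3 Preliminaries

### 3.1 B-MAML

Task $i$ has a training loss $\hat f_i$ and a test loss $f_i$ on $\mathbb R^d$. The problem is to minimize

$$
F(\theta)=\frac1M\sum_{i=1}^M f_i(P_i(\theta)),\qquad
P_i(\theta)=\arg\min_\phi\ \hat f_i(\phi)+\frac\lambda2\|\phi-\theta\|^2 .
$$

We normalize $\lambda=1$ and write $r=\min(M,d)$. The inner objective will be $\frac12$-strongly convex. By conjugate duality,

$$
P_i=\nabla\Psi_i\quad\text{for }\Psi_i=\big(\hat f_i+\tfrac12\|\cdot\|^2\big)^*,\qquad\text{and $P_i$ is 2-Lipschitz.}\tag{1}
$$

### 3.2 FO-B-MAML and inexact solves

FO-B-MAML adds $\pm\nu f_i$ to the inner objective. If $f_i$ is linear with gradient $v$, this just translates $\theta$ by $\mp\nu v$, as observed in [5]. The symmetric estimator is then

$$
\frac{P_i(\theta+\nu v)-P_i(\theta-\nu v)}{2\nu}.\tag{2}
$$

As in [5], a *$\delta$-accurate solver* is a map $\tilde P_i$ with $\|\tilde P_i(\theta)-P_i(\theta)\|\le\delta$ for all $\theta$.

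### 3.3 Stationarity

Since $F$ may be nondifferentiable, we use Goldstein stationarity [14, 28]. Let $\partial$ be the Clarke subdifferential [8], and set

$$
\partial_\rho F(\theta)=\operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\rho}\partial F(\theta').
$$

Write $\|\partial_\rho F(\theta)\|$ for the smallest norm in this set. An algorithm *succeeds* if its output satisfies $\mathbb E\|\partial_\rho F(\hat\theta)\|\le\varepsilon$. When $\nabla F$ is Lipschitz, success with $\rho=\varepsilon$ gives ordinary $O(\varepsilon)$-stationarity.

### 3.4 Comparison to ES-MAML

ES-MAML [26] evaluates all tasks under the same isotropic perturbation law, which is spread over $d$ coordinates. The estimator (2) uses a single direction, but averages each task over a different segment. An average of Goldstein subgradients of different tasks need not be a Goldstein subgradient of $F$. We therefore need one perturbation law for all tasks, supported on as few directions as possible.

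## 4 Shifted First-Order B-MAML

Fix vectors $v_1,\dots,v_M$ of norm at most one, which will approximate the test gradients. Let $V$ be the matrix with these columns. Define $A\in\mathbb R^{d\times r}$ and $w_i\in\mathbb R^r$ by

$$
\begin{cases}
A=V(I+V^\top V)^{-1/2},\quad w_i=(I+V^\top V)^{1/2}e_i,& M<d,\\
A=I,\quad w_i=v_i,& M\ge d.
\end{cases}\tag{3}
$$

In both cases $\|A\|\le1$, $Aw_i=v_i$ and $\|w_i\|^2\le2$. For $a>0$ and $\zeta$ uniform in the unit ball of $\mathbb R^r$, let

$$
F^{\rm lin}(\theta)=\frac1M\sum_i\langle v_i,P_i(\theta)\rangle,\qquad
\Phi(\theta)=\mathbb E_\zeta F^{\rm lin}(\theta+aA\zeta).
$$

To estimate $\nabla\Phi(\theta)$, draw $\zeta$ and a uniform task $i$. If $v_i=0$, set $g=0$. Otherwise, let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $w_i$, and set

$$
\vartheta=\theta+aA\zeta_\perp,\qquad
\nu=\frac{a\sqrt{1-\|\zeta_\perp\|^2}}{\|w_i\|},\qquad
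g=\frac{P_i(\vartheta+\nu v_i)-P_i(\vartheta-\nu v_i)}{2\nu}.\tag{4}
$$

> **Proposition 1.** The function $\Phi$ is continuously differentiable on $\mathbb R^d$, and $\mathbb Eg=\nabla\Phi(\theta)$. Moreover $\|g\|\le2$, and $\mathbb E[\nu^{-2}\mid i]\le2r/a^2$ whenever $v_i\ne0$.

**Sketch of the proof.** The function $\langle v_i,P_i\rangle$ is a directional derivative of $\Psi_i$. Its average along a chord parallel to $v_i$ is a difference of two values of $\Psi_i$, which can be differentiated in every direction. All proofs are given in full in Appendix A.

**Algorithm 1: Shifted FO-B-MAML**

Set $a=\rho/100$, $N=\lceil900/\varepsilon^2\rceil$, $K=\lceil5(\Delta+2a)/(a\varepsilon)\rceil$ and $\theta_0=0$, where $\Delta\ge F(0)-\inf F$. For $k=0,\dots,K-1$:

1. Compute $v_i\approx\nabla f_i(P_i(\theta_k))$ with $\|v_i\|\le1$, and form (3). If $M\ge d$, compute $v_i$ only when task $i$ is first sampled in this round.
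2. Set $x_0=\theta_k$ and $\mu_1=0$. For $n=1,\dots,N$:
   - Set $x_n=x_{n-1}+\mu_n$, and draw $\bar x_n$ uniformly from $[x_{n-1},x_n]$.
   - Evaluate (4) at $\bar x_n$ with two inexact solves, obtaining $\tilde g_n$.
   - Let $\mu_{n+1}$ be the projection of $\mu_n-\frac{a}{3N^{3/2}}\tilde g_n$ onto the ball of radius $a/N$.
3. Set $\theta_{k+1}=x_N$.

Return a uniformly random element of $\theta_0,\dots,\theta_{K-1}$.

## 5 Theoretical Analysis

Throughout, $0<\rho\le\varepsilon\le1$ and $\Delta,\sigma\ge\rho$. The letters $c$, $C$ and $\varepsilon_0$ denote positive absolute constants.

### 5.1 Assumptions

> **Assumption 1 (Training losses).** Each $\hat f_i+\frac14\|\cdot\|^2$ is proper, closed and convex.

> **Assumption 2 (Test losses).** Each $f_i$ and each $\nabla f_i$ is 1-Lipschitz.

> **Assumption 3 (Stochastic oracles).** Each $\hat f_i$ is finite. A call at $\phi$ returns a vector $\hat g$ with mean in $\partial\hat f_i(\phi)$ such that
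> $$\mathbb E\|\hat g-w\|^2\le\sigma^2+\|\phi-\phi'\|^2\qquad\text{for all }\phi'\text{ and }w\in\partial\hat f_i(\phi').$$
> Test gradients are unbiased with variance at most $\sigma^2$. Calls use independent randomness. A bound $D\ge\max_i\|P_i(0)\|$ is known.

**Discussion of assumptions.** The unit constants in Assumption 2 are obtained by rescaling $\theta$ and the test losses. Assumption 1 holds for every convex loss, with or without convex constraints. It also holds in the regime $\lambda\ge2\hat L_1$ of [5], where $\hat L_1$ is the smoothness constant of the training losses. Assumption 3 covers that regime under bounded variance, and it covers nonsmooth losses with $\mathbb E\|\hat g\|^2\le\sigma^2/4$. Pairing a nonsmooth training loss with a smooth test loss is common, for example with SVM base learners [20].

### 5.2 Stability of the smoothing

The smoothing law changes whenever the directions $v_i$ are refreshed. The choice (3) keeps this change small, even though the span of the $v_i$ may jump.

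> **Proposition 2.** The map $V\mapsto V(I+V^\top V)^{-1/2}$ is 1-Lipschitz in the Frobenius norm.

### 5.3 Convergence results

> **Theorem 1 (Sufficient precision).** Under Assumptions 1 and 2, run Algorithm 1 with exact test gradients and a $\delta$-accurate solver, where $\delta\le\rho\varepsilon/(1500\sqrt r)$. It succeeds using
> $$O\Big(\frac{\Delta}{\rho\varepsilon}\big(\varepsilon^{-2}+r\big)\Big)\quad\text{inner solves.}$$

> **Theorem 2 (Stochastic gradients).** Under Assumptions 1–3, Algorithm 1 has an implementation that succeeds using
> $$\widetilde O\Big(\frac{r\,\Delta\,\sigma^2}{\rho^3\varepsilon^3}\Big)$$
> oracle calls in expectation. The hidden factor is polylogarithmic in $r,\sigma,\Delta,D,1/\rho,1/\varepsilon$.

### 5.4 Lower bounds

In the next two theorems, the hard instances have training losses with 1-Lipschitz gradients. Their test losses are linear and known to the algorithm.

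> **Theorem 3 (Necessary precision).** Let $\varepsilon\le\varepsilon_0$, $M\ge2$, $d\ge4$ and $\delta\ge C\rho\varepsilon/\sqrt r$. Suppose a randomized algorithm accesses the training losses only through $q$ inner solves, and succeeds for every instance satisfying Assumptions 1–2 and every $\delta$-accurate solver. Then
> $$q+1\ \ge\ \tfrac38\exp\Big(c\,d\,\min\Big\{1,\frac{\delta^2}{\rho^2\varepsilon^2}\Big\}\Big).$$

For $d\gg M$, a constant-factor change in $\delta$ thus separates a dimension-free number of solves from $e^{\Omega(d/M)}$ solves. For $d\le M$, the precision in Theorem 1 is optimal up to a factor $O(\sqrt{\log q})$, unless $q$ is exponential in $d$. Because the test losses are linear, the theorem applies to every finite-difference scheme based on the perturbation of [5].

> **Theorem 4 (Necessary gradients).** Let $\varepsilon\le\varepsilon_0$, $M\ge2$ and $d\ge CM\varepsilon^{-6}\log\frac{M\sigma}{\rho\varepsilon}$. Every randomized algorithm that succeeds on all instances satisfying Assumptions 1–3 makes, on some instance, at least
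> $$c\,\frac{M\sigma^2}{\rho^2\varepsilon^2}\,\min\Big\{\frac{\Delta}{\rho\varepsilon},\frac1{\varepsilon^2}\Big\}$$
> oracle calls in expectation.

Theorems 2 and 4 match in all parameters, up to logarithms, when $\Delta\le\rho/\varepsilon$. In particular, for $\Delta=\sigma=1$ and $\rho=\varepsilon$, the dimension-free complexity is $\widetilde\Theta(M\varepsilon^{-6})$.

**Where $\sqrt M$ comes from.** In the hard instance, task $i$ contributes a slope $\varepsilon$ while a coordinate $y_i$ lies in a window of width $s$. This changes its inner solution by only $O(s\varepsilon)$. Leaving most of the $M$ windows requires a move of length about $s\sqrt M$. For $s\asymp\rho/\sqrt M$, the slope therefore persists throughout a Goldstein ball, while every individual solve barely reflects it.

| Result (with $\rho=\varepsilon$) | Regularity of training losses | Inner precision |
|---|---|---|
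| FO-B-MAML, forward [5] | Lipschitz Hessian | $\varepsilon^2$ suffices |
| FO-B-MAML, symmetric [5] | Lipschitz third derivative | $\varepsilon^{3/2}$ suffices |
| Theorem 1 | Weak convexity only | $\varepsilon^2/\sqrt M$ suffices |
| Theorem 3, large $d$ | Even with Lipschitz gradient | $\varepsilon^2/\sqrt M$ is needed |

## 6 General Discussion

**Extension.** Our estimator uses the fact that a linear perturbation of the inner loss is also a move of the meta-parameter. General bilevel problems lack this property, and losing it in one coordinate is enough to destroy the guarantee.

> **Theorem 5 (One frozen coordinate).** Consider single-task problems on $\mathbb R^{1+d}$ satisfying Assumptions 1–3 with $\sigma=1$, and minimize $F(x)=f(P(0,x))$ over $x\in\mathbb R^d$. Assume also that $\nabla F$ is 1-Lipschitz and $F(0)-\inf F\le1$. Any randomized algorithm that guarantees $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon_0$ needs $\Omega(d/\log d)$ oracle calls in expectation on some instance.

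In these instances the lower-level objective is $\frac12$-strongly convex and jointly 3-smooth. Thus strong convexity and Lipschitz gradients, even together with a smooth hyper-objective, give no dimension-free rate for first-order stochastic bilevel optimization.

**Limitations.**

- The test losses must be smooth and the training losses weakly convex. This excludes general ReLU networks.
- For $M<d$, Algorithm 1 stores $M$ vectors. The choice $A=I$ avoids the matrix (3), at the price of replacing $r$ by $d$.
- For $\Delta>\rho/\varepsilon$, Theorems 2 and 4 differ by a factor $\Delta\varepsilon/\rho$. The precision threshold has no such restriction.
- We report no experiments, and the constants are not optimized.

## 7 Conclusion

B-MAML can be solved without any derivative of the training losses beyond subgradients. The cost is governed by the number of tasks: in high dimension, inner solves must be accurate to order $\rho\varepsilon/\sqrt M$, and $\widetilde\Theta(M\varepsilon^{-6})$ stochastic gradients are necessary and sufficient when $\rho=\varepsilon$. General bilevel problems admit no comparable guarantee.

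## A Missing Proofs

### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** Fix $i$ with $v_i\ne0$ and condition on $\zeta_\perp$. Since $Aw_i=v_i$, the point $\theta+aA\zeta$ is uniform on $[\vartheta-\nu v_i,\vartheta+\nu v_i]$. By (1),

$$
\mathbb E\big[\langle v_i,P_i(\theta+aA\zeta)\rangle\mid\zeta_\perp\big]
=\frac{\Psi_i(\vartheta+\nu v_i)-\Psi_i(\vartheta-\nu v_i)}{2\nu}.
$$

The gradient of the right side in $\theta$ is $g$, which is continuous and has norm at most 2. Dominated convergence gives $\Phi\in C^1$ and $\nabla\Phi=\mathbb Eg$.

For $r\ge2$, the variable $\|\zeta_\perp\|^2$ has law $\mathrm{Beta}(\frac{r-1}2,\frac32)$, so $\mathbb E(1-\|\zeta_\perp\|^2)^{-1}=r$. This equality is trivial for $r=1$. Hence $\mathbb E[\nu^{-2}\mid i]=r\|w_i\|^2/a^2\le2r/a^2$. ∎

**Proposition 2.** We use a standard spectral argument (see [10]). Let $X,Y$ be symmetric, with orthonormal eigenpairs $(x_j,p_j)$ and $(y_k,q_k)$. For a 1-Lipschitz function $\chi$,

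$$
\|\chi(X)-\chi(Y)\|_F^2=\sum_{j,k}(\chi(x_j)-\chi(y_k))^2\langle p_j,q_k\rangle^2\le\|X-Y\|_F^2 .
$$

Apply this with $\chi(t)=t/\sqrt{1+t^2}$ to matrices of the form $\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$. The image of such a matrix has the same form, with $A$ in place of $V$. ∎

### A.2 Proof of Theorem 1

We prove success for any solver that uses fresh randomness and satisfies

$$
\|\mathbb E\tilde P_i-P_i\|\le\frac{\rho\varepsilon}{1500\sqrt r},\qquad
\mathbb E\|\tilde P_i-P_i\|^2\le\frac{a^2}{4r},\tag{5}
$$

provided the directions satisfy

$$
\mathbb E\|v_i-\nabla f_i(P_i(\theta_k))\|^2\le(\varepsilon/40)^2.\tag{6}
$$

Under the hypotheses of Theorem 1, both hold with $v_i=\nabla f_i(\tilde P_i(\theta_k))$. Computing a direction only when it is needed does not change the law of the algorithm. We may therefore treat all directions as fixed at the start of a round. A subscript $k$ refers to round $k$.

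By Proposition 1 and (5), conditionally on the past and on $\bar x_n$,

$$
\|\mathbb E\tilde g_n-\nabla\Phi_k(\bar x_n)\|\le\frac{\rho\varepsilon}{1500\sqrt r}\cdot\frac{\sqrt{2r}}a\le\frac\varepsilon{10},\qquad
\mathbb E\|\tilde g_n\|^2\le8+2\cdot\frac{a^2}{4r}\cdot\frac{2r}{a^2}=9 .
$$

**One round.** Let $\bar g_k=\frac1N\sum_n\nabla\Phi_k(\bar x_n)$. Projected online gradient descent with step $\gamma$ satisfies [16]

$$
\sum_n\langle\tilde g_n,\mu_n\rangle\le-\frac aN\Big\|\sum_n\tilde g_n\Big\|+\frac{a^2}{2\gamma N^2}+\frac\gamma2\sum_n\|\tilde g_n\|^2 .
$$

For $\gamma=a/(3N^{3/2})$, the last two terms have total expectation at most $3a/\sqrt N$. Orthogonality of martingale differences gives

$$
\mathbb E\Big\|\frac1N\sum_n\tilde g_n-\bar g_k\Big\|\le\frac\varepsilon{10}+\frac3{\sqrt N}.
$$

Since $\bar x_n$ is uniform on its segment,

$$
\mathbb E[\Phi_k(\theta_{k+1})-\Phi_k(\theta_k)]
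=\mathbb E\sum_n\langle\nabla\Phi_k(\bar x_n),\mu_n\rangle
\le\mathbb E\sum_n\langle\tilde g_n,\mu_n\rangle+\frac{a\varepsilon}{10}.
$$

Combining these bounds with $6/\sqrt N\le\varepsilon/5$,

$$
\mathbb E\|\bar g_k\|\le\frac1a\,\mathbb E[\Phi_k(\theta_k)-\Phi_k(\theta_{k+1})]+\frac{2\varepsilon}5.\tag{7}
$$

**Relation to $F$.** Let $e_k^2=\frac1M\sum_i\|v_i-\nabla f_i(P_i(\theta_k))\|^2$, so that $\mathbb Ee_k\le\varepsilon/40$. On the ball of radius $2a$ around $\theta_k$, each $\nabla f_i\circ P_i$ differs from its value at $\theta_k$ by at most $4a$. By (1), all Clarke subgradients of $F-F_k^{\rm lin}$ on this ball have norm at most

$$
\Lambda_k=8a+2e_k .
$$

For $\|x-\theta_k\|\le a$ and any $u$, the reverse Fatou lemma applied to difference quotients gives

$$
\langle\nabla\Phi_k(x),u\rangle\le\max\{\langle w,u\rangle:w\in\partial_{2a}F_k^{\rm lin}(\theta_k)\}.
$$

This set is compact and convex, so it contains $\nabla\Phi_k(x)$, and hence $\bar g_k$. The Clarke sum rule yields

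$$
\|\partial_\rho F(\theta_k)\|\le\|\bar g_k\|+\Lambda_k.\tag{8}
$$

**Telescoping.** Put $U_k(\theta)=\mathbb E_\zeta F(\theta+aA_k\zeta)$. Since $\|\theta_{k+1}-\theta_k\|\le a$,

$$
\Phi_k(\theta_k)-\Phi_k(\theta_{k+1})\le U_k(\theta_k)-U_k(\theta_{k+1})+a\Lambda_k .
$$

If $M\ge d$, then $U_{k+1}=U_k$. Otherwise we use that $F$ is 2-Lipschitz, that $\mathbb E\zeta\zeta^\top\preceq I/M$, and Proposition 2:

$$
|U_{k+1}-U_k|\le\frac{2a\|V_{k+1}-V_k\|_F}{\sqrt M}\le2a(2a+e_k+e_{k+1}).
$$

Also $U_0(0)\le F(0)+2a$ and $U_{K-1}\ge\inf F$. Summing (7) and (8) gives

$$
\frac1K\sum_k\mathbb E\|\partial_\rho F(\theta_k)\|
\le\frac{\Delta+2a}{aK}+\frac{2\varepsilon}5+20a+8\cdot\frac\varepsilon{40}\le\varepsilon .
$$

Each round uses $2N$ solves for (4) and at most $\max(r,N)$ solves for directions. This gives the stated count. ∎

### A.3 Proof of Theorem 2

Fix $i$ and $\theta$, and let $\phi^\star=P_i(\theta)$. Then $w=\theta-\phi^\star\in\partial\hat f_i(\phi^\star)$. Consider the step $\phi\leftarrow\phi-\gamma(\hat g+\phi-\theta)$.

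Its direction equals $(\hat g-w)+(\phi-\phi^\star)$. By Assumption 1, its mean has inner product at least $\frac12\|\phi-\phi^\star\|^2$ with $\phi-\phi^\star$. By Assumption 3, its second moment is at most $2\sigma^2+4\|\phi-\phi^\star\|^2$. For $\gamma\le1/8$, the mean squared error $\mathcal E$ therefore obeys

$$
\mathcal E^+\le(1-\gamma/2)\mathcal E+2\gamma^2\sigma^2 .
$$

Start at $\phi=\theta$. All solves in Algorithm 1 have $\|\theta\|\le(K+1)a$, so the initial distance is $O(D+\Delta/\varepsilon)$. Logarithmically many steps with $\gamma=1/8$ reach a point $\phi_0$ with $\mathcal E\le\sigma^2$. Continuing with $\gamma_j=4/(j+32)$, induction gives

$$
\mathbb E\|\phi_j-\phi^\star\|^2\le\frac{32\sigma^2}{j+32}.\tag{9}
$$

We now apply the multilevel construction of [2]. Let $\delta$ be the bias bound in (5), and let $J=\lceil\log_2(32\sigma^2/\delta^2)\rceil$. Draw $j\ge1$ with probability $2^{-j}$ and return

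$$
\phi_1+\mathbf 1_{\{j\le J\}}\,2^j(\phi_{2^j}-\phi_{2^{j-1}}).
$$

Its mean is $\mathbb E\phi_{2^J}$. By (9), its bias is at most $\delta$ and its mean squared error is $O(J\sigma^2)$. Its expected cost after the warm-up is $O(J)$. Averaging $O(rJ\sigma^2/\rho^2)$ independent copies gives (5).

For (6), use (9) to reach root mean squared error $\rho/200$. Then average enough test gradients to reduce their standard deviation to $\varepsilon/50$, and project onto the unit ball. Since $\rho\le\min(\varepsilon,\sigma)$, this costs $\widetilde O(\sigma^2/\rho^2)$ calls per direction.

A round thus costs $\widetilde O(Nr\sigma^2/\rho^2)$ calls in expectation. Multiplying by $K$ proves the theorem. ∎

### A.4 The hard instances

The construction works for any $\rho>0$ and $\varepsilon\le\varepsilon_0$.

**Prescribing the inner solution.** Suppose $\nabla h$ is $\frac12$-Lipschitz. The training loss *with potential $h$* is

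$$
\hat f=\big(\tfrac12\|\cdot\|^2+h\big)^*-\tfrac12\|\cdot\|^2 .
$$

The conjugate here is $\frac23$-strongly convex and 2-smooth. So $\hat f$ satisfies Assumption 1 and has a 1-Lipschitz gradient. Moreover,

$$
P=\mathrm{id}+\nabla h,\qquad\nabla\hat f(\phi)=P^{-1}(\phi)-\phi,\qquad P^{-1}\text{ is 2-Lipschitz}.\tag{10}
$$

**The window.** Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. For $s>0$, let

$$
H(y,w)=y\,w\,\omega\Big(\frac{y}{\sqrt{s^2+w^2}}\Big).
$$

As a function of $(y,w,s)$, it extends smoothly to $\mathbb R^3\setminus\{0\}$ and is homogeneous of degree two. It vanishes unless $|y|\le2\sqrt{s^2+w^2}$. Hence, for an absolute constant $C_0$,

$$
\|\nabla^2H\|\le C_0,\qquad|\partial_yH|\le C_0|w|,\qquad|\partial_wH|\le C_0(s+|w|).\tag{11}
$$

Also $H(y,w)=yw$ for $|y|\le s$. Put $C_1=\sqrt{507(C_0+1)}$.

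**The chain.** Define

$$
\alpha=1-\omega,\qquad\beta(t)=\operatorname{sign}(t)\,\alpha(t),\qquad G(t)=\frac1{16}\int_0^t\omega(t'/4)\,dt' .
$$

Then $\beta'=|\alpha'|$, $G'\ge0$ and $|G(t)|\le\min(\frac12,|t|)$. Moreover $G'=\frac1{16}$ on $[-4,4]$, and $G'=0$ outside $(-8,8)$.

Let $\kappa$ be a small absolute constant and $C_2\ge13$ a large one, both fixed below. For an integer $T\ge1$, set

$$
\ell=2\rho,\qquad\eta=2200\varepsilon,\qquad W=T\eta\ell/\kappa,\qquad R=C_2\ell T .
$$

We require $T\eta^2\le\kappa^2$ and $s\le C_1\ell$. For small $\varepsilon_0$, these imply

$$
W\le\ell\sqrt T,\qquad\eta(s+W)\le2\kappa\ell.\tag{12}
$$

Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^n$. Define

$$
\psi(x)=x\,\omega\big(\|x\|/(2R)\big),\qquad t_j=\langle u_j,\psi(x)\rangle/\ell .
$$

The map $\psi$ is the identity for $\|x\|\le2R$. It satisfies $\|\psi\|\le4R$, $\|D\psi\|\le C$ and $\|D^2\psi\|\le C/R$. With the convention $\alpha(t_0)=1$, define for $0\le k\le T$

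$$
h^k(y,x)=\frac\kappa T\sum_{j=1}^k\Big[H\big(y,W\alpha(t_{j-1})G(t_j)\big)+H\big(y,W\beta(t_j)\big)\Big],\qquad h=h^T .
$$

The function $h^k$ depends only on $u_1,\dots,u_k$.

> **Lemma 1.** For a suitable $\kappa$, we have $\|\nabla^2h^k\|\le1/100$ for all $k$. If $k<T$ and $|t_j|\le\tau\le\frac12$ for all $j>k$ at some point, then $h=h^{k+1}$ near that point. At that point,
> $$\|\nabla h-\nabla h^k\|\le C_3\,\varepsilon\,(s+\rho\sqrt T\,\tau)$$
> for an absolute constant $C_3$.

*Proof.* Use the variables $p_j=\ell t_j$. Each summand involves at most two consecutive $p_j$. By (11) and (12), its derivatives, including the factor $\kappa/T$, satisfy

$$
|\partial_y^2|\le C\kappa/T,\qquad|\partial_y\partial_p|\le C\eta,\qquad|\partial_p|\le C\kappa\ell,\qquad|\partial_p^2|\le C\eta(s+W)/\ell\le C\kappa .
$$

After summation, the $yy$ entry of the Hessian is $O(\kappa)$. The mixed block has norm $O(\eta\sqrt T)=O(\kappa)$. The $pp$ block is tridiagonal, so it also has norm $O(\kappa)$. Composition with $\psi$ multiplies these bounds by a constant and adds $O(\kappa\ell\sqrt T/R)=O(\kappa)$. Choosing $\kappa$ small proves the first claim.

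Under the second hypothesis, $\alpha(t_j)=\beta(t_j)=0$ nearby for all $j>k$. So $h-h^k$ reduces to the single term $\frac\kappa TH(y,w)$ with $w=W\alpha(t_k)G(t_{k+1})$. Here $|w|\le W\tau$. By (11), the gradient of this term has norm at most $C\eta(\ell\tau+s+W\tau)$. Now apply (12). ∎

**The tasks.** Let $1\le m\le M/2$ and $s=C_1\ell/\sqrt m$. Write $\theta=(z,y,x)\in\mathbb R\times\mathbb R^m\times\mathbb R^n$. For $1\le i\le m$, task $i$ has potential $h(y_i,x)$ and test loss $\langle v_i,\cdot\rangle$, where $v_i=(e_{y_i}-e_z)/\sqrt2$.

Task 0 confines the stationary points. Its test vector is $v_0=-\frac1m\sum_iv_i$, whose norm lies in $[1/\sqrt2,1]$. Let $\hat v=v_0/\|v_0\|$. Let $\pi(\theta)$ be $\theta$ minus its projection onto $\{(0,0,x):\|x\|\le R\}$. Task 0 has potential

$$
h_0(\theta)=\tfrac16\langle\hat v,\theta\rangle\,\|\pi(\theta)\|,\qquad
\nabla h_0=\tfrac16\Big(\|\pi\|\hat v+\langle\hat v,\pi\rangle\frac\pi{\|\pi\|}\Big).
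$$

The bracket, set to zero at $\pi=0$, is 3-Lipschitz in $\pi$. Since $\pi$ is 1-Lipschitz, $\nabla h_0$ is $\frac12$-Lipschitz.

Take $\lfloor M/(2m)\rfloor$ copies of each task $i\ge1$, and $m\lfloor M/(2m)\rfloor$ copies of task 0. Give any remaining tasks zero losses. The linear terms cancel, and for some $\varkappa\in[\frac14,\frac12]$,

$$
F=\varkappa\Big(\frac{\Gamma}{\sqrt2}+\frac{\|v_0\|}6B\Big),\qquad
\Gamma=\frac1m\sum_{i=1}^m\partial_yh(y_i,x),\qquad
B=\|\pi\|+\frac{\langle\hat v,\pi\rangle^2}{\|\pi\|}.
$$

The function $\Gamma$ is $\frac1{100}$-Lipschitz. The function $B$ is nonnegative and 3-Lipschitz. We have $F(0)=0$ and $P_i(0)=0$ for all tasks. By (11), $|\Gamma|\le2C_0T\eta\ell$, so

$$
F(0)-\inf F\le CT\rho\varepsilon.\tag{13}
$$

> **Lemma 2.** If $|t_T|\le1$ at $\theta$, then $\|\partial_\rho F(\theta)\|\ge4\varepsilon$.

*Proof.* It suffices to find a vector $e\neq0$ such that $\partial_eF\ge4\varepsilon\|e\|$ almost everywhere on the open ball of radius $\ell=2\rho$ around $\theta$. Primes denote values at a point $\theta'$ of that ball.

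*Case 1: $\|\pi\|\ge12\ell$.* Take $e=\pi/\|\pi\|$. By homogeneity, the derivative of $B$ at $\theta'$ along $\pi'/\|\pi'\|$ is at least 1. This direction is within $1/6$ of $e$, so $\partial_eB\ge\frac12$. Therefore

$$
\partial_eF\ge\frac1{4\sqrt2}\Big(\frac1{12}-\frac1{100}\Big)\ge4\varepsilon .
$$

*Case 2: $\|\pi\|<12\ell$.* On the ball, $\|y'\|\le13\ell$ and $\psi(x')=x'$. At most a fraction $169/C_1^2$ of the indices $i$ have $|y_i'|>s$. By (11) and the choice of $C_1$, for every $w$,

$$
\frac1m\sum_i\partial_w\partial_yH(y_i',w)\in\Big[\frac23,\frac43\Big].
$$

So for some $b_1,b_2,b_3\in[\frac23,\frac43]$,

$$
\partial_{u_j}\Gamma(\theta')=\eta\Big[b_1\alpha(t'_{j-1})G'(t'_j)+b_2\beta'(t'_j)+b_3\alpha'(t'_j)G(t'_{j+1})\Big],
$$

where the last term is absent for $j=T$. The last two terms have a nonnegative sum, because $\beta'=|\alpha'|$ and $|G|\le\frac12$. The whole expression is $O(\eta)$, and it vanishes unless $|t_j|\le9$.

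Let $j$ be the first index with $|t_j|\le3$. On the ball, $\alpha(t'_{j-1})=1$ and $|t'_j|\le4$. Hence $\partial_{u_j}\Gamma\ge\eta/24$.

If $\|x\|\le R/2$, then $B$ does not depend on $x'$ on the ball. Take $e=u_j$.

If $\|x\|>R/2$, take $e=u_j+x/\|x\|$. The derivative of $\Gamma$ along $x/\|x\|$ is at most $C\eta T\ell/R$ in absolute value. We fix $C_2$ so that this is at most $\eta/48$. The function $B$ depends on $x'$ only through $\|x'\|$, and is nondecreasing in it because $|\langle\hat v,\pi'\rangle|\le\|\pi'\|$. Since $\langle x',e\rangle\ge\|x\|-5\ell>0$, we get $\partial_eB\ge0$.

In both subcases, $\|e\|\le2$ and $\partial_eF\ge\eta/(192\sqrt2)\ge8\varepsilon$. ∎

Finally, a uniform unit vector $u\in\mathbb R^k$ satisfies $\Pr(|\langle u,x\rangle|>b\|x\|)\le2e^{-kb^2/2}$ [9, Lemma 2.2]. Thus, if a point is determined by $u_1,\dots,u_k$ and independent randomness, then at that point

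$$
\Pr(|t_j|>\tau)\le2\exp\big(-c(n-k)\tau^2/T^2\big)\qquad\text{for every }j>k.\tag{14}
$$

### A.5 Proof of Theorem 3

Take $T=1$, $m=\min(\lfloor M/2\rfloor,\lfloor d/4\rfloor)\ge r/8$ and $n=d-m-1\ge d/2$. By (13), the initial gap is at most $\Delta$. Let

$$
\tau=\min\Big\{\frac12,\frac{\delta}{2C_3\rho\varepsilon}\Big\}.
$$

For $C$ large, the hypothesis on $\delta$ gives $C_3\varepsilon s\le\delta/2$. By Lemma 1 with $k=0$, every task $i\ge1$ then has $\|P_i(\theta)-\theta\|\le\delta$ whenever $|t_1|\le\tau$. Let the solver return $\theta$ on these queries, and the exact solution on all others. This solver is $\delta$-accurate.

Compare the true run with a run in which every query to a task $i\ge1$ returns its input. That run is independent of $u_1$. By (14), its $q$ queries and its output all have $|t_1|\le\tau$, except with probability $2(q+1)e^{-cd\tau^2}$. Outside this event the two runs coincide, and Lemma 2 gives $\|\partial_\rho F(\hat\theta)\|\ge4\varepsilon$.

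For a successful algorithm, Markov's inequality bounds the probability of that outcome by $1/4$. Hence $2(q+1)e^{-cd\tau^2}\ge3/4$. ∎

### A.6 Proof of Theorem 4

> **Lemma 3.** Let $\sigma\ge\rho$ and $0<\tau\le1/(4\sqrt T)$. Set
> $$\gamma=C_3\varepsilon(s+\rho\sqrt T\tau),\qquad p=4\gamma^2/\sigma^2,$$
> and suppose $n\ge T+CT^2\tau^{-2}\log(2T/p)$. The losses with potentials $h(y_i,x)$ have oracles satisfying Assumption 3 with the following property. Any algorithm that makes at most $T/(32p)$ calls in expectation outputs a point with $|t_T|\le1$ with probability at least $3/8$.

*Proof.* We have $\gamma\le C\rho\varepsilon$, so $p\le1$ for small $\varepsilon_0$.

*The oracle.* For a query $\phi$ to task $i$, let $\theta^k$ be the preimage of $\phi$ under the inner solution map with potential $h^k(y_i,x)$. Let $k(\phi)$ be the least $k$ such that $|t_j(\theta^k)|\le\tau$ for all $j>k$. Set $\theta^{T+1}=\theta^T$.

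For $k=k(\phi)$, Lemma 1 gives $\|P_i(\theta^k)-\phi\|\le\gamma$. By (10), $\|\theta^T-\theta^k\|\le2\gamma$. Hence $|t_j(\theta^T)|\le\tau+C\gamma/\ell\le\frac12$ for all $j>k$. By Lemma 1 again, $h=h^{k+1}$ near $\theta^T$ when $k<T$. Uniqueness of preimages gives $\theta^T=\theta^{k+1}$.

The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns

$$
\hat g=\theta^k-\phi+\frac\xi p\big(\theta^{k+1}-\theta^k\big),\qquad k=k(\phi).\tag{15}
$$

By (10), its mean is $\nabla\hat f_i(\phi)$. Its variance is at most $4\gamma^2/p=\sigma^2$. Since $\nabla\hat f_i$ is 1-Lipschitz, Assumption 3 holds. All other losses are independent of the $u_j$ and are answered exactly.

*A reference run.* Stop the algorithm after $Q=\lfloor T/(4p)\rfloor$ calls. By Markov's inequality, this changes its output with probability at most $1/8$. Draw one coin $\xi$ per call. Let $S_b$ be the number of ones before call $b$, capped at $T$.

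In the reference run, call $b$ is answered by (15), but with $k$ the least index in $\{0,\dots,S_b\}$ such that $|t_j(\theta^k)|\le\tau$ for $k<j\le S_b$.

Condition on all coins and on the algorithm's seed. By induction, the $b$th reference query and its points $\theta^0,\dots,\theta^{S_b}$ depend only on $u_1,\dots,u_{S_b}$. The reference output depends only on $u_1,\dots,u_{S_{Q+1}}$.

By (14) and a union bound, with probability at least $3/4$ both of the following hold:

- At every call $b$, we have $|t_j(\theta^k)|\le\tau$ for all $k\le S_b<j$.
- If $S_{Q+1}<T$, the reference output has $|t_T|\le\tau$.

The first statement makes the reference index equal to $k(\phi)$ at every call, so the two runs coincide. Finally, $\Pr(S_{Q+1}=T)\le Qp/T\le1/4$. The output therefore has $|t_T|\le1$ with probability at least $1-\frac18-\frac14-\frac14=\frac38$. ∎

To prove Theorem 4, take

$$
m=\lfloor M/2\rfloor,\qquad n=d-m-1,\qquad
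T=\Big\lfloor c\min\Big\{\frac\Delta{\rho\varepsilon},\frac1{\varepsilon^2}\Big\}\Big\rfloor,\qquad
\tau=\frac1{4\sqrt{mT}} .
$$

For small $c$ and $\varepsilon_0$, we have $T\ge1$ and $T\eta^2\le\kappa^2$, and the gap (13) is at most $\Delta$. Moreover $p=\Theta\big(\rho^2\varepsilon^2/(M\sigma^2)\big)$. The hypothesis on $d$ implies the dimension condition of Lemma 3.

By Lemmas 2 and 3, an algorithm making at most $T/(32p)$ expected calls on every instance has $\mathbb E\|\partial_\rho F(\hat\theta)\|\ge\frac32\varepsilon$ on average over the $u_j$. It therefore fails on some instance. The quantity $T/(32p)$ is the claimed bound. ∎

### A.7 Proof of Theorem 5

Use the potential $h(y,x)$ with $\rho=1$, $\varepsilon=\varepsilon_0$, $T=1$ and $n=d$. Take $s=\tau=\sqrt{C'\log d/d}$, with $C'$ a large constant and $d$ large. Choose the test loss

$$
f(y,x)=\tfrac12\big(y+\chi(x)\big),\qquad\chi(x)=\sqrt{1+(\|x\|-R)_+^2}-1 .
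$$

Both $\chi$ and $\nabla\chi$ are 1-Lipschitz, so Assumption 2 holds. Since $h(0,\cdot)=0$, we have $P(0,x)=(\partial_yh(0,x),x)$. Thus

$$
F(x)=\tfrac12\Big(\eta\ell\,\big[G(t_1)+\beta(t_1)\big]+\chi(x)\Big).
$$

For small $\varepsilon_0$, the gradient of $F$ is 1-Lipschitz and $F(0)-\inf F\le1$.

Suppose $|t_1|\le1$. If $\|x\|\ge R+1$, then $\|\nabla F\|\ge\frac12\big(\frac1{\sqrt2}-\frac1{100}\big)$. Otherwise, $\nabla F=\frac\eta{32}u_1+\frac12\nabla\chi$. The vector $\nabla\chi$ is parallel to $x$ and vanishes unless $\|x\|>R$. In that case $|\langle u_1,x\rangle|\le2\le\|x\|/2$, so the component of $u_1$ orthogonal to $x$ has norm at least $\sqrt3/2$. In all cases, $\|\nabla F(x)\|\ge4\varepsilon_0$.

Lemma 3 applies with $\sigma=1$ and $p=\Theta(\log d/d)$. An algorithm making at most $1/(32p)=\Theta(d/\log d)$ expected calls therefore has $\mathbb E\|\nabla F(\hat x)\|\ge\frac32\varepsilon_0$ on some instance. ∎
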